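# Sampling from the Maxwell-Jüttner distribution at an unknown temperature

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We are given independent velocity components of a classical gas, that is, centered normal variates whose variance, the temperature, is unknown. How many are needed to produce $N$ independent particles in $\mathbb{R}^d$ that have exactly the Maxwell-Jüttner distribution at the same temperature? Auxiliary randomness and computation are free. We show that $2dN+1$ variates always suffice, and that fewer than $2dN$ never do. For one particle in dimension $d\ge3$, the minimum is $2d+1$, which is seven in $\mathbb{R}^3$. The extra variate is needed for every $N$ when $d\ge 3$ and $d\not\equiv1 \pmod 4$. It is not needed when $d\le2$, or when $d\equiv1\pmod4$ and $N$ is large enough. We also give a short rejection algorithm that does not use the temperature and reads on average at most $4d$ variates per particle.

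KEYWORDS AND PHRASES. Random variate generation. Maxwell-Jüttner distribution. Maxwell-Boltzmann distribution. Comparison of experiments. Complete monotonicity. Macdonald function. Bessel filter.

MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 65C10. Secondary 62B15, 33C10, 44A10.

## 1. Introduction

A relativistic particle of unit mass and momentum $y\in\mathbb{R}^d$ has kinetic energy $\mathcal E(y)=\sqrt{1+\|y\|^2}-1$. At inverse temperature $\alpha>0$, its momentum has the Maxwell-Jüttner density (Jüttner, 1911)

$$\frac{e^{-\alpha\mathcal E(y)}}{Z(\alpha)},\qquad Z(\alpha)=2^\nu\pi^{\nu-1}\alpha^{1-\nu}e^\alpha K_\nu(\alpha),\qquad \nu=\frac{d+1}2, \tag{1}$$

where $K_\nu$ is the Macdonald function. In a classical gas at the same temperature, the velocity components are independent normal variates with mean zero and variance $1/\alpha$. We call these *Maxwell variates*.

Devroye (2025) observes that for even $d$, the scaled energy $\alpha\mathcal E(Y)$ of a particle $Y$ with density (1) is a mixture of gamma variates with shapes between $d/2$ and $d$. Thus, $\mathcal E(Y)$ is distributed as the energy of a random number of Maxwell variates, at most $2d$. The mixture weights, however, depend on $\alpha$. Since the Maxwell variates already carry the temperature, one may ask whether the generator has to be told its value at all.

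A *converter* is a randomized map (a Markov kernel) that does not depend on $\alpha$ and that, for every $\alpha>0$, turns $n$ independent Maxwell variates into $N$ independent vectors with density (1). Let $n(d,N)$ be the least $n$ for which a converter exists. A Maxwell variate has heat capacity $1/2$, and that of a relativistic particle tends to $d$ at high temperature, so the natural guess is $2dN$. Theorems 2, 3 and 4 show that this guess is off by at most one, and that the error depends on $d$ modulo 4:

$$n(d,N)=\begin{cases}2dN & \text{if } d=1,2,\\ 2dN+1 & \text{if } d\ge3,\ d\not\equiv 1 \pmod 4,\\ 2d+1 & \text{if } d=5,9,13,\ldots \text{ and } N=1,\\ 2dN & \text{if } d=5,9,13,\ldots \text{ and } N\ge N_0(d).\end{cases}$$

In particular, $n(3,N)=6N+1$ for all $N$. For $d=5,9,13,\ldots$ and $1<N<N_0(d)$, we do not decide between the two possible values. These results count input variates, and we do not bound the running time of the optimal converters. If the number of inputs may be random, then the simple algorithm of Section 2 does the conversion in at most two expected iterations, for all $d$ and $\alpha$.

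Generators for (1) in $\mathbb{R}^3$ are due to Sobol (1976), Canfield, Howard and Liang (1987), Swisdak (2013) and Zenitani (2024), among others; see Umeda (2026) for a recent discussion. Devroye (2025) treats all $d\ge3$. All of these take $\alpha$ as an input. Our question is in the spirit of the Bernoulli factory of Keane and O'Brien (1994), and formally it is a comparison of experiments in the sense of Blackwell (1951). For exponential families, such comparisons are known to reduce to convolution equations (Ehm and Müller, 1983; Torgersen, 1991). Here, the issue becomes the complete monotonicity of $\alpha^{-p}(e^\alpha K_\nu(\alpha))^{-N}$. Related results on Macdonald functions are in Miller and Samko (2001) and Baricz, Prabhu, Singh and Vijesh (2024), but we know of none that settles this case.

## 2. A simple algorithm

Put $\kappa=(d-2)/2$. The Lorentz factor $1+\mathcal E(Y)$ has density proportional to

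$$t(t^2-1)^\kappa e^{-\alpha t},\qquad t>1. \tag{2}$$

Let $X_1,X_2$ be the kinetic energies of two independent classical particles in $\mathbb{R}^d$. Their joint density is proportional to $(x_1x_2)^\kappa e^{-\alpha(x_1+x_2)}$. We substitute

$$x_1=\frac{(t-1)(1+v)}2,\qquad x_2=\frac{(t+1)(1-v)}2 .$$

This is a small case of the change of variables behind the Dixon-Anderson integral (see Forrester and Rains, 2005). We have $t-v=x_1+x_2$ and $tv=1+x_1-x_2$, so $t$ and $-v$ are the roots of $z^2-(x_1+x_2)z-(1+x_1-x_2)$. This polynomial equals $-2x_1$ at $z=1$ and $2x_2$ at $z=-1$. Hence the substitution is a bijection between $(1,\infty)\times(-1,1)$ and $(0,\infty)^2$. Its Jacobian has absolute value $(t+v)/2$, so the transformed pair $(T,V)$ has density proportional to

$$(t+v)\,(t^2-1)^\kappa e^{-\alpha t}\,(1-v^2)^\kappa e^{\alpha v}. \tag{3}$$

It remains to replace the factor $t+v$ by $t$ times a function of $v$.

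```
the simple algorithm

input: dimension d ≥ 1, a source of Maxwell variates
repeat  let X1, X2 each be half the sum of the squares
            of d new Maxwell variates
        set D ← √((X1 + X2)² + 4(1 + X1 − X2))
        set T ← (D + X1 + X2)/2,  V ← D − T
        let U be uniform on [0,1]
until   U·D ≤ T·min(1, 1 + V)
return  √(T² − 1)·Θ, where Θ is uniform on the unit sphere
```

THEOREM 1. *For all $d\ge1$ and $\alpha>0$, the simple algorithm returns a vector with density (1), and its expected number of iterations is at most two.*

Proof. We have $t\min(1,1+v)\le t+v$ for $t>1$ and $|v|<1$. By (3), the accepted pair therefore has independent coordinates, and the first has density (2).

Let $T_0$ and $V_0$ have densities proportional to $(t^2-1)^\kappa e^{-\alpha t}$ on $(1,\infty)$ and $(1-v^2)^\kappa e^{\alpha v}$ on $(-1,1)$. Then $\mathbf ET_0\ge1$ and $\mathbf EV_0\ge0$. The acceptance probability is

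$$\frac{\mathbf ET_0\;\mathbf E\min(1,1+V_0)}{\mathbf ET_0+\mathbf EV_0}\ge\frac{\mathbf E\min(1,1+V_0)}{1+\mathbf EV_0}\ge\frac12,$$

because $\min(1,1+v)\ge(1+v)/2$. □

## 3. An advanced algorithm

From now on, the number of inputs is fixed. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. Define

$$k(s)=\frac{s^\nu K_\nu(s)}{2^{\nu-1}\Gamma(\nu)},\qquad \theta(s)=e^sk(s).$$

Then $k(0)=\theta(0)=1$ and $Z(\alpha)=c\,\alpha^{-d}\theta(\alpha)$. Recall that a function on $(0,\infty)$ is completely monotone if and only if it is the Laplace transform of a positive measure on $[0,\infty)$. The first lemma is the known convolution criterion, which we prove in the form that we need.

LEMMA 1. *A converter from $n$ Maxwell variates to $N$ particles exists if and only if $\alpha^{-b}\theta(\alpha)^{-N}$ is completely monotone, where $b=n/2-dN$.*

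Proof. The function in question is a constant multiple of $\alpha^{-n/2}Z(\alpha)^{-N}$. Let $S$ be half the sum of the squares of the inputs. For $Y=(Y_1,\ldots,Y_N)$, let $H=\sum_i\mathcal E(Y_i)$.

Suppose that $\alpha^{-n/2}Z(\alpha)^{-N}=\int e^{-\alpha r}\rho(dr)$ with $\rho\ge0$. Let $(Y,R)$ have density $\alpha^{n/2}e^{-\alpha(H+R)}$ with respect to $dy\,\rho(dr)$. The $Y_i$ are then independent with density (1). The sum $H+R$ has Laplace transform $(\alpha/(\alpha+s))^{n/2}$, so it is distributed as $S$. The conditional law of $Y$ given $H+R$ does not depend on $\alpha$. Sampling from this law, with $S$ in place of $H+R$, is a converter.

Conversely, let $Y$ be the output of a converter. Given $S$, the input is uniform on a sphere. So the law of $(S,H)$ is $\alpha^{n/2}e^{-\alpha s}\Pi(ds,dh)$, where the measure $\Pi$ does not depend on $\alpha$. The law of $H$ is $Z(\alpha)^{-N}e^{-\alpha h}\mu(dh)$, where $\mu$ does not depend on $\alpha$ and $0<\mu[0,\varepsilon]<\infty$ for all $\varepsilon>0$. Computing $\mathbf E\{e^{\alpha H}1_{H\le\varepsilon}\}$ in two ways gives

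$$\mu[0,\varepsilon]\,\alpha^{-n/2}Z(\alpha)^{-N}=\int_{h\le\varepsilon}e^{-\alpha(s-h)}\,\Pi(ds,dh).$$

Thus, $\alpha^{-n/2}Z(\alpha)^{-N}$ is the Laplace transform of a positive measure on $[-\varepsilon,\infty)$. By uniqueness, this measure does not depend on $\varepsilon$, so it is carried by $[0,\infty)$. □

Dimensions one and two are handled in the proof of Theorem 2. Until then, let $d\ge3$. We use the following classical facts (Abramowitz and Stegun, 1972, chapters 9 and 10; Watson, 1944, §15.7). The function $k$ is analytic in the plane cut along the negative axis, has no zeros with $\operatorname{Re}s\ge0$, and satisfies

$$k''-\frac ds\,k'-k=0. \tag{4}$$

Uniformly in $|\arg s|\le\pi$,

$$\theta(s)\sim Cs^{d/2}\quad\text{as } |s|\to\infty, \tag{5}$$

and this relation may be differentiated in $\operatorname{Re}s\ge0$. For even $d$, $\theta$ is a polynomial of degree $d/2$. For odd $d$,

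$$k(s)=P(s^2)+(-1)^{\nu+1}s^{d+1}Q(s^2)\log s, \tag{6}$$

where $P$ and $Q$ are real entire functions, $Q(0)>0$, and $P(s^2)=1-s^2/(2(d-1))+O(s^4)$. For both parities, $k'(s)\to0$ as $s\to0$. Finally, for $\omega>0$,

$$k(i\omega)=\frac{\pi\omega^\nu}{2^\nu\Gamma(\nu)}\bigl(-Y_\nu(\omega)-iJ_\nu(\omega)\bigr)\stackrel{\text{def}}{=}B(\omega)e^{-i\chi(\omega)}, \tag{7}$$

where $J_\nu,Y_\nu$ are the Bessel functions, $B>0$, and $\chi$ is continuous with $\chi(0)=0$.

On $\operatorname{Re}s\ge0$, put $L=\log\theta$. Then $L(0)=0$, and $L'(s)\to1$ as $s\to0$. Define

$$q(s)=\operatorname{Im}\bigl(L(s)-sL'(s)\bigr).$$

LEMMA 2. *Let $d\ge3$.*

*(i) $\chi'$ increases strictly from $0$ to $1$, and $\chi'(\omega)\sim c\,\omega^d$ as $\omega\downarrow0$.*

*(ii) $B$ is strictly increasing.*

*(iii) $q(i\omega)=\omega\chi'(\omega)-\chi(\omega)$, and $q(s)>0$ for $0<\arg s\le\pi/2$. Also, $L''(r)<0$ for $r>0$.*

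Proof. The Wronskian of $J_\nu$ and $Y_\nu$ gives

$$\chi'(\omega)=\frac{2}{\pi\omega\,(J_\nu^2(\omega)+Y_\nu^2(\omega))}.$$

For $\nu>1/2$, Nicholson's formula shows that $\omega(J_\nu^2+Y_\nu^2)$ decreases strictly to $2/\pi$ (Watson, 1944, §13.74). Together with $Y_\nu^2(\omega)\sim C\omega^{-2\nu}$ at zero, this proves (i).

Inserting (7) in (4) yields

$$(\omega^{-d}B')'=-\omega^{-d}(1-\chi'^2)B<0.$$

By (5), $\omega^{-d}B'\to0$ at infinity. Hence $B'>0$, which is (ii).

The formula in (iii) follows from $\operatorname{Im}L(i\omega)=\omega-\chi(\omega)$. The function $q$ is harmonic in the first quadrant, continuous on its closure, and bounded by (5). It vanishes on the positive real axis, and by (i) it is positive on the positive imaginary axis. By the maximum principle, it is positive inside. By Hopf's lemma, its inward normal derivative at $r>0$, which equals $-rL''(r)$, is positive. □

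For $b\in\{0,1/2\}$, the function $s^{-b}\theta(s)^{-N}$ is $O(|s|^{-1/2})$ at zero and $O(|s|^{-3/2})$ at infinity in $\operatorname{Re}s\ge0$. The Laplace inversion integral may thus be taken along the imaginary axis. It shows that $s^{-b}\theta(s)^{-N}$ is the Laplace transform of the bounded continuous function

$$\rho_b(t)=\frac1\pi\operatorname{Im}\int_0^{i\infty}e^{ts}s^{-b}\theta(s)^{-N}\,ds, \tag{8}$$

which vanishes for $t\le0$.

The next lemma is the main step. As in Zolotarev's (1986) treatment of stable densities, we integrate along a curve on which the integrand is positive. We follow it only as far as the imaginary axis, so that the zeros of $K_\nu$ play no role. The part with $b=0$ is needed in Section 5.

LEMMA 3. *Let $d\ge3$ and $N\ge1$.*

*(i) $\rho_{1/2}(t)>0$ for all $t>0$.*

*(ii) Let $0<t<N$, and let $\omega_*>0$ solve $\chi(\omega_*)/\omega_*=1-t/N$. If $Nq(i\omega_*)\ge1$, then $\rho_0(t)>0$.*

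Proof. Take $b=1/2$ in case (i) and $b=0$ in case (ii). Let $F(s)=ts-NL(s)-b\log s$, and write $s=re^{i\beta}$ with $0\le\beta\le\pi/2$. Then

$$r\,\partial_r\operatorname{Im}F=\operatorname{Im}(sF')=\operatorname{Im}F+Nq+b\beta. \tag{9}$$

Let $g(r,\beta)=\operatorname{Im}F/(r\sin\beta)$, which extends smoothly to $\beta=0$ with $g(r,0)=F'(r)$. By (9) and Lemma 2,

$$\partial_rg=\frac{Nq+b\beta}{r^2\sin\beta}>0\quad(\beta>0),\qquad \partial_rg(r,0)=-NL''(r)+\frac b{r^2}>0.$$

As $r\to\infty$, $g$ tends to $t>0$. As $r\downarrow0$, it tends to $-\infty$ in case (i) and to $t-N<0$ in case (ii). So $g(\cdot,\beta)$ has a unique zero $r(\beta)$, which is smooth in $\beta$. These zeros form an arc $\mathcal C$ from the positive real axis to a point $i\omega_*$, and $F$ is real on $\mathcal C$.

Along $\mathcal C$, the imaginary part of the identity $ds/s=dF/(sF')$ reads

$$d\beta=-\frac{\operatorname{Im}(sF')}{|sF'|^2}\,dF .$$

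By (9), $\operatorname{Im}(sF')>0$ on $\mathcal C$ when $\beta>0$. Hence $F$ decreases strictly along $\mathcal C$.

On the imaginary axis, $e^{F(i\omega)}=A(\omega)e^{i\psi(\omega)}$, where

$$A(\omega)=\omega^{-b}B(\omega)^{-N},\qquad \psi(\omega)=(t-N)\omega+N\chi(\omega)-\frac{b\pi}2.$$

Since $\psi(\omega_*)=0$, the point $\omega_*$ in case (ii) is the one in the statement.

We move the path in (8) so that it runs along the real axis to $r(0)$, then along $\mathcal C$, and then up the imaginary axis. The first piece contributes nothing to the imaginary part. Writing $\omega=\operatorname{Im}s$, we obtain

$$\pi\rho_b(t)=\int_{\mathcal C}e^F\,d\omega+\int_{\omega_*}^\infty A\cos\psi\,d\omega .$$

By partial integration, the first term is

$$\omega_*A(\omega_*)+\int_{\mathcal C}\omega\,d(-e^F)>\omega_*A(\omega_*).$$

For the second term, note that $\psi$ is convex and that, by (9),

$$p\stackrel{\text{def}}{=}\omega_*\psi'(\omega_*)=Nq(i\omega_*)+\frac{b\pi}2>0 .$$

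We may therefore use $z=\psi(\omega)$ as the variable of integration. The function $W(z)=A(\omega)/\psi'(\omega)$ decreases to zero, so

$$\int_{\omega_*}^\infty A\cos\psi\,d\omega=\int_0^\infty\sin z\;d(-W(z))\ge-W(\pi).$$

Define $\lambda>1$ by $\psi(\lambda\omega_*)=\pi$. Convexity gives $\omega_*\psi'(\lambda\omega_*)\ge\max(p,\pi/(\lambda-1))$, and Lemma 2(ii) gives $A(\lambda\omega_*)\le\lambda^{-b}A(\omega_*)$. Altogether,

$$\pi\rho_b(t)>\omega_*A(\omega_*)\left(1-\lambda^{-b}\min\left(\frac1p,\frac{\lambda-1}\pi\right)\right).$$

In case (ii), $p\ge1$, and we are done. In case (i), $p\ge\pi/4$. If $\lambda\le4$, then $(\lambda-1)/\pi<1$. If $\lambda>4$, then $\lambda^{-1/2}/p<2/\pi<1$. □

Since $\rho_{1/2}\ge0$, the converter in the proof of Lemma 1 is well defined. It takes the following form.

```
the advanced algorithm

input: dimension d ≥ 3, N ≥ 1, and 2dN + 1 Maxwell variates
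set κ = (d − 2)/2 and w(z) = (z + 1)(z(z + 2))^κ
set S ← half the sum of the squares of the Maxwell variates
generate (z_1, ..., z_N) in (0,∞)^N with density proportional to
        w(z_1) ··· w(z_N) · ρ_{1/2}(S − z_1 − ··· − z_N)
return  √(z_i(z_i + 2))·Θ_i, 1 ≤ i ≤ N, where the Θ_i are
        independent and uniform on the unit sphere
```

THEOREM 2. *For all $d,N\ge1$, we have $2dN\le n(d,N)\le2dN+1$. For $d=1,2$, we have $n(d,N)=2dN$.*

Proof. If $n<2dN$, then the positive function in Lemma 1 tends to zero as $\alpha\downarrow0$, so it is not completely monotone. For $d\ge3$, the upper bound follows from Lemmas 1 and 3(i).

For $d\le2$, it suffices to show that $1/\theta$ is completely monotone, since products inherit this property. For $d=2$, we have $1/\theta(\alpha)=1/(1+\alpha)$. For $d=1$,

$$Z(\alpha)=2\int_0^\infty e^{-\alpha z}\bigl(1-(1+z)^{-2}\bigr)^{-1/2}\,dz.$$

The second factor of the integrand is completely monotone, by the binomial series. So $Z$ is a Stieltjes function. If $f\neq0$ is a Stieltjes function, then so is $1/(\alpha f(\alpha))$ (Schilling, Song and Vondraček, 2012, Theorems 6.2 and 7.3). Hence $1/\theta=c/(\alpha Z)$ is completely monotone. □

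## 4. The need for the extra variate

By Lemma 1, $2dN$ variates suffice exactly when $\theta^{-N}$ is completely monotone. For even $d$, $1/\theta$ is the transfer function of the Bessel filter of order $d/2$ (Thomson, 1949). The case of even $d$ and $N=1$ below corresponds to the familiar ringing of that filter.

THEOREM 3. *Let $d\ge3$. If $d\not\equiv1\pmod4$, or if $N=1$, then $n(d,N)=2dN+1$.*

Proof. Suppose not. Since $\theta(0)=1$, there is then a random variable $R\ge0$ with $\mathbf Ee^{-sR}=\theta(s)^{-N}$ for $\operatorname{Re}s\ge0$.

*Even $d$.* Put $m=d/2\ge2$. By (4), the polynomial $\theta$ satisfies

$$s\theta''-2(s+m)\theta'+2m\theta=0.$$

Its $m$ zeros are therefore simple. Comparing the coefficients of $s^{m-1}$ shows that their average is $-(m+1)/2$.

The Laplace transform of a positive measure is singular at its abscissa of convergence, if that is finite (Widder, 1941, chapter II, §5). It is finite here, because $\theta^{-N}$ is not entire. So $\theta$ has a real zero $-x<0$, and no zero has a larger real part. In particular, $x\le(m+1)/2$. On the other hand, summing over the other zeros $z$,

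$$0\le\operatorname{Re}\sum_{z\ne-x}\frac1{-x-z}=\frac{\theta''(-x)}{2\theta'(-x)}=1-\frac mx .$$

Thus $m\le x\le(m+1)/2$, which contradicts $m\ge2$.

*Odd $d$.* Put $X=N-R$, so that $X\le N$ and $\mathbf Ee^{sX}=k(s)^{-N}$. By (6), $\theta^{-N}$ has $d$ continuous derivatives on $[0,\infty)$. By monotone convergence, $\mathbf ER^d<\infty$. Using (6) again, as $s\downarrow0$,

$$\mathbf Ee^{sX}=\sum_{j=0}^d\frac{\mathbf EX^j}{j!}s^j+(-1)^\nu NQ(0)\,s^{d+1}\log s+O(s^{d+1}). \tag{10}$$

Moreover, the odd moments of order at most $d$ vanish, and $\mathbf EX^2=N/(d-1)$.

If $d\equiv3\pmod4$, then $\nu$ is even. By (10), $\mathbf Ee^{sX}$ is smaller than its Taylor polynomial of degree $d$ for small $s>0$. This is impossible, because the exponential function dominates each of its Taylor polynomials of odd degree on the whole real line.

Finally, let $d\equiv1\pmod4$ and $N=1$, so that $\nu\ge3$. For every real $x$, $\sin x$ is at most its Taylor polynomial of degree $d-2$ plus $x_+^d/d!$, where $x_+=\max(x,0)$. Since the odd moments vanish and $X\le1$,

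$$d!\,\mathbf E\sin X\le\mathbf EX_+^d\le\mathbf EX^2=\frac1{2(\nu-1)}. \tag{11}$$

By (7),

$$\mathbf E\sin X=\operatorname{Im}\frac1{k(i)}=\frac{\pi J_\nu(1)}{2^\nu(\nu-1)!}\,\bigl|\mathbf Ee^{iX}\bigr|^2 .$$

Here $|\mathbf Ee^{iX}|^2\ge(1-\mathbf EX^2/2)^2\ge3/4$. The alternating series for $J_\nu$ gives $J_\nu(1)\ge(15/16)\,2^{-\nu}/\nu!$. Therefore,

$$d!\,\mathbf E\sin X\ge\frac{45\pi}{128}\binom{2\nu}\nu4^{-\nu}>\frac1{2\sqrt\nu}>\frac1{2(\nu-1)},$$

which contradicts (11). □

## 5. Dimensions 5, 9, 13, …

The restriction to $N=1$ in the last case cannot be dropped. When $\nu$ is odd, the logarithm in (6) gives $\rho_0$ a positive polynomial tail. For large $N$, this tail covers the oscillations.

THEOREM 4. *Let $d\ge5$ and $d\equiv1\pmod4$. There is a finite $N_0(d)$ such that $n(d,N)=2dN$ for all $N\ge N_0(d)$.*

Proof. We show that for all large $N$, $\rho_0(N+x)>0$ for every $x>-N$. Put $\tau=1/(d-1)$. We regard $k$ as a continuous function on the closed upper half-plane, and write $s=\sigma+i\omega$.

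By (6), and since $d+1\ge6$, there are $C_0$ and $\delta>0$ with $C_0\delta^2\le\tau/4$ such that

$$\left|\log k(s)+\frac{\tau s^2}2\right|\le C_0(\sigma^4+\omega^4)\qquad(|\sigma|\le\delta,\ 0\le\omega\le\delta).$$

By Lemma 2(ii), (5) and compactness, there are $\varepsilon\in(0,\delta]$ and $\eta\in(0,1)$ such that

$$|k(s)|^{-1}\le\min(\eta,C\omega^{-d/2})\qquad(|\sigma|\le\varepsilon,\ \omega\ge\delta).$$

Take $N$ so large that $N^{-1/3}\le\varepsilon$, and let $|\sigma|\le N^{-1/3}$. Applying Cauchy's theorem to (8) gives $\pi\rho_0(N+x)=I_1+I_2$, where

$$I_1=\operatorname{Im}\int_0^\sigma e^{xs}k(s)^{-N}\,ds,\qquad I_2=\operatorname{Re}\int_0^\infty e^{x(\sigma+i\omega)}k(\sigma+i\omega)^{-N}\,d\omega .$$

If $\sigma\ge0$, then $I_1=0$. For $\sigma<0$, recall that $\nu$ is odd. By (6), $|k(-r)|\le1$ for small $r>0$, and $\arg k(-r)\sim\pi Q(0)r^{d+1}$ as $r\downarrow0$. Also, $Nr^{d+1}\le1/N$ for $r\le N^{-1/3}$. So, for large $N$,

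$$I_1=\int_0^{|\sigma|}e^{-xr}|k(-r)|^{-N}\sin\bigl(N\arg k(-r)\bigr)\,dr\ge c\int_0^{|\sigma|}e^{-xr}r^{d+1}\,dr. \tag{12}$$

Thus $I_1\ge0$ for both signs of $\sigma$.

Put $M=\exp(x\sigma+N\tau\sigma^2/2)$. The range $\omega\ge\delta$ contributes $O(M\eta^N)$ to $I_2$. For $\omega\le\delta$, the integrand of $I_2$ is

$$M\exp\left(i\omega(x+N\tau\sigma)-\frac{N\tau\omega^2}2+\Delta\right),\qquad|\Delta|\le C_0\bigl(N^{-1/3}+N\omega^4\bigr),$$

and $C_0N\omega^4\le N\tau\omega^2/4$. It follows that $|I_2|\le CM$. If $x=-N\tau\sigma$, then rescaling $\omega$ by $\sqrt N$ and using dominated convergence gives

$$I_2=M\sqrt{\frac{\pi}{2N\tau}}\,(1+o(1))\quad\text{as }N\to\infty, \tag{13}$$

uniformly in $|\sigma|\le N^{-1/3}$. We now distinguish three ranges of $x$.

*The center, $|x|\le\tau N^{2/3}$.* Take $\sigma=-x/(N\tau)$. Then $I_1\ge0$, and $I_2>0$ by (13).

*The right tail, $x>\tau N^{2/3}$.* Take $\sigma=-N^{-1/3}$. Then

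$$|I_2|\le CM\le Ce^{-xN^{-1/3}/2}\le Ce^{-\sqrt{\tau x}/2}.$$

For large $N$, we have $1/x\le|\sigma|$, so (12) gives $I_1\ge c\,x^{-d-2}$. Hence $I_1>|I_2|$ throughout this range, once $N$ is large.

*The left tail, $-N<x<-\tau N^{2/3}$.* We use Lemma 3(ii) with $t=N+x$, so that $\chi(\omega_*)/\omega_*=|x|/N>\tau N^{-1/3}$. By Lemma 2(i), $\chi(\omega)/\omega\le C\omega^d$ for all $\omega>0$. Thus $\omega_*\ge cN^{-1/(3d)}$. The function $q(i\omega)=\omega\chi'-\chi$ is increasing, and is asymptotic to $c\,\omega^{d+1}$ at zero. Therefore,

$$Nq(i\omega_*)\ge cN^{1-(d+1)/(3d)}\ge1$$

for large $N$, and $\rho_0(N+x)>0$.

So $\theta^{-N}$ is completely monotone for all large $N$, and Lemma 1 and Theorem 2 complete the proof. □

We note that the bound $2dN+1$ also holds for particles with different known rest masses $m_1,\ldots,m_N$. One replaces $\theta(s)^N$ by $\prod_i\theta(m_is)$, and the proofs of Lemma 1, Lemma 3(i) and Theorem 2 go through with sums over $i$ in place of multiples of $N$.

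We also observe that sequential sampling cannot lower the worst-case expected count below $2dN$. Suppose that an algorithm without access to $\alpha$ halts almost surely and is exact for every $\alpha$, and that it reads $n_\alpha$ Maxwell variates on average. Compare the parameters $\alpha$ and $2\alpha$. The Kullback-Leibler divergence of one Maxwell variate is $(1-\log2)/2$. By Wald's identity and the data processing inequality,

$$n_\alpha\,\frac{1-\log2}2\ge N\left(\log\frac{Z(2\alpha)}{Z(\alpha)}-\frac{\alpha Z'(\alpha)}{Z(\alpha)}\right).$$

The right-hand side tends to $dN(1-\log2)$ as $\alpha\downarrow0$. Hence $\sup_\alpha n_\alpha\ge2dN$.
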